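# Tractability conditions for normal mean-variance mixture distributions in linear probabilistic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the complexity of linear programs over polytopes with probabilistic constraints whose rows are normal mean-variance mixtures. The risk level $\epsilon<1/2$ is fixed. So is the mixing law, which is computable and has some finite moment of positive order. Accuracy $\delta$ means that the cost, the risk and the scaled right-hand sides may each be exceeded by $\delta$.

For one row, there is a fully polynomial approximation scheme if the quantile is nondecreasing in the Gaussian scale. Otherwise some fixed accuracy is NP-hard. If the quantile is continuous and efficiently computable to high precision, and P $\ne$ NP, time polynomial in $\log(1/\delta)$ is possible exactly when all feasible sets are convex.

For rows that are independent or joined by a fixed Archimedean copula, there is a critical level $\epsilon^*$. Above it, two rows are NP-hard to approximate. At or below it, every fixed number of rows admits a fully polynomial scheme. If the mixing law is also light-tailed, an arbitrary number of rows admits a polynomial scheme. We determine $\epsilon^*$ within a sharp factor 2 for every mixing law, and exactly for all generalized hyperbolic distributions.

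*Keywords:* Probabilistic constraints, Normal mean-variance mixtures, Generalized hyperbolic distributions, Archimedean copulas, Computational complexity

## 1. Introduction

This paper concerns the problem

$$
\min\ c^Tx\quad\text{subject to}\quad \mathbb P\{Vx\le D\}\ge 1-\epsilon,\quad x\in Q. \tag{1}
$$

Here $Q\subset\mathbb R^n$ is a polytope, $0<\epsilon<1/2$, and the rows $v_1,\dots,v_K$ of $V$ are normal mean-variance mixtures.

Nguyen and Lisser [16] looked for conditions that make (1) convex, so that it can be solved globally. We ask directly when (1) can be solved in polynomial time. Approximate solvability turns out to depend on a weaker property, which we call monotonicity: reducing the Gaussian part of the noise never destroys feasibility. Skewness can make this property fail.

Under the assumptions and the notion of accuracy in Section 1.2, we prove the following.

* **One row (Theorem 2.6).** Unless P = NP, monotonicity is necessary and sufficient for an approximation scheme. Under a further continuity and computability hypothesis, convexity is necessary and sufficient for time polynomial in the number of digits required.
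* **Several rows (Theorem 3.2).** For any fixed $K\ge2$, a critical level $\epsilon^*$ separates approximable problems from NP-hard ones. For light-tailed mixing laws the same holds with $K$ unrestricted. The level depends only on the mixing law.
* **The critical level (Theorem 2.4).** It lies between $\pi/2$ and $\pi$, where $\pi$ denotes an explicit tail mass of the mixing law. It equals $\pi$ for every generalized hyperbolic distribution.

All three regimes occur for one asymmetric Laplace row. The problem is convex for $\epsilon\le1/4$. For $1/4<\epsilon\le 1/e$ it is NP-hard at high accuracy but has a fully polynomial scheme. For $1/e<\epsilon<1/2$ it is NP-hard at a fixed accuracy.

### 1.1. Survey of literature

Kataoka [11] reduced one Gaussian constraint with $\epsilon\le1/2$ to a convex one. Henrion [9] described the structure of such feasible sets, and Henrion and Strugarek [10] proved convexity for independent rows at small risk levels. Cheng and Lisser [5] gave conic bounds for joint constraints. Cheng, Houda and Lisser [4] extended them to elliptical rows with an Archimedean copula.

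For skewed mixtures, [16] gives sufficient conditions that involve a bounded mixing variable and inequalities on all of $Q$. Zhang and Lisser prove convexity at small risk levels for several skewed families under additional assumptions [19], and for separable constraints [20]. The reduction of a mixture row to three scalars is also used in portfolio analysis [1]. NP-hardness is known for finite distributions [12] and for distributionally robust risk allocation [18]. We know of no earlier necessary and sufficient condition for tractability with skewed mixture rows.

Several of our tools come from earlier work:

* Grid methods for problems of low rank appear in [14], and polyhedral approximations of norms in [2].
* Our high-accuracy reduction adapts the constructions of Pardalos and Vavasis [17] and Matsui [13].
* Comparing a density with its reflection is a classical device [6].
* Convex bounds through the expected excess are studied in [15]. Blanchet, Jorritsma and Zwart [3] use the vanishing overshoot of light tails in the limit $\epsilon\to0$. We need a version that is uniform over all rows.

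### 1.2. Which mixtures are tractable?

**Definition 1.1.** Fix the law of a random variable $W>0$, called the *mixing law*. The rows are

$$
v_i=\mu_i+W_i\gamma_i+\sqrt{W_i}\,A_iZ_i ,
$$

where $W_i$ has the law of $W$ and $Z_i$ is a standard normal vector independent of $W_i$. The rows are *generalized hyperbolic* (GH) if $W$ has density proportional to

$$
w^{\lambda-1}\exp\big(-\tfrac12(\chi/w+\psi w)\big).
$$

Here $\chi,\psi\ge0$, with $\chi>0$ if $\lambda\le0$ and $\psi>0$ if $\lambda\ge0$.

We call $W$ *light-tailed* if it is bounded, or if $\mathbb P\{W>uw\}/\mathbb P\{W>w\}\to0$ as $w\to\infty$ for every $u>1$. This includes all GH laws with $\psi>0$.

Let $\Psi$ be an Archimedean generator, that is, a continuous, convex, strictly decreasing function with $\Psi(1)=0$. We take the probabilistic constraint in the form

$$
\sum_{i=1}^K\Psi\big(\mathbb P\{v_i^Tx\le D_i\}\big)\le\Psi(1-\epsilon). \tag{2}
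$$

This is exactly the constraint of (1) when $K=1$, when the rows are independent ($\Psi=-\log$), and whenever $Vx$ has the copula generated by $\Psi$. Thus the copula joins the rows, as in [4]. In [16] it joins their Gaussian parts.

**Definition 1.2.** An instance consists of rational data $c,Q,D,\mu_i,\gamma_i,A_i$ and rational scales $T_i>0$ such that

$$
D_i-\mu_i^Tx\le T_i,\qquad -\gamma_i^Tx\le T_i\qquad(x\in Q).
$$

Let $0<\delta\le1/4$. A point of $Q$ is *$\delta$-feasible* if it satisfies (2) with $D_i+\delta T_i$ in place of $D_i$ and $\epsilon+\delta$ in place of $\epsilon$.

To *solve the instance to accuracy $\delta$* is to report correctly that it is infeasible, or to return a $\delta$-feasible point of cost at most $\mathrm{OPT}+\delta$. Here $\mathrm{OPT}=+\infty$ for infeasible instances.

A *polynomial scheme* does this in polynomial time for each fixed $\delta$. A *fully polynomial scheme* does it in time polynomial in the input size and $1/\delta$.

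For example, if $x,\mu_i,\gamma_i\ge0$ and $D_i>0$, one can take $T_i=D_i$.

**Standing assumptions for complexity statements.** The mixing law, $\Psi$ and the rational number $\epsilon$ are fixed, and $\mathbb EW^\beta<\infty$ for some $\beta>0$. We assume that two functions can be computed within $1/j$ in time polynomial in $j$ and the size of their arguments:

* $\Psi$ at rational points of $[1/4,1]$;
* $\mathbb P\{aW+s\sqrt WN>t\}$ for rational $t,a,s^2$, where $N$ is standard normal and independent of $W$.

For GH and uniform laws with rational parameters, quadrature computes the second function, because the conditional probability given $W$ has at most two monotone pieces.

The table lists some critical levels (Theorem 2.4 and Remark 2.5). In it, $G_\lambda$ is a gamma variable with shape $\lambda$ and scale 1.

| Rows | Mixing law | $\epsilon^*$ |
|---|---|---|
| Normal | constant | $1/2$ |
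| Asymmetric Laplace | exponential | $1/e$ |
| Variance gamma | gamma, shape $\lambda$ | $\mathbb P\{G_\lambda>\lambda\}$ |
| Skew $t$, $\nu$ degrees of freedom | inverse gamma | $\mathbb P\{G_{\nu/2}>\nu/2\}$ |
| Normal inverse Gaussian | inverse Gaussian | greater than $0.317$ |
| Finite mixture | finite support | half the smaller endpoint mass |
| Mixture used in [16, Section 3] | uniform | $0$ |

## 2. Normal mean-variance mixture constraints and their complexity

### 2.1. Preliminaries

Let $\Phi$ and $\phi$ be the distribution function and density of $N$. For $p=(t,a,s)$ put

$$
Y(a,s)=aW+s\sqrt W N,\qquad r(p)=\mathbb P\{Y(a,s)>t\},\qquad p^{+\zeta}=(t+\zeta,a,s).
$$

Row $i$ is violated with probability $r(p_i(x))$, where

$$
p_i(x)=(t_i(x),a_i(x),s_i(x))=(D_i-\mu_i^Tx,\ \gamma_i^Tx,\ \|A_i^Tx\|).
$$

The function $r$ is even in $s$, invariant under positive scaling of $p$, and lower semicontinuous by Fatou's lemma. For $s\ne0$ it is positive, continuous, strictly decreasing in $t$ and strictly increasing in $a$.

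Put $H(u)=\Psi(1-u)/\Psi(1-\epsilon)$. A row with risk above $3/4$ is never $\delta$-feasible, so we may replace $H$ on $[3/4,\infty)$ by a sufficiently steep line. Then $H$ is convex, increasing and Lipschitz with some constant $\Lambda$. Also $H(0)=0$ and $H(\epsilon)=1$. Define

$$
h=H\circ r,\qquad F_\delta(x)=\sum_i h\big(p_i(x)^{+\delta T_i}\big).
$$

Feasibility means $F_0(x)\le1$, and $\delta$-feasibility means $F_\delta(x)\le H(\epsilon+\delta)$. In the algorithms we divide row $i$ by $T_i$, so that $T_i=1$.

**Definition 2.1.** Let $q(a,s)=\min\{t:r(t,a,s)\le\epsilon\}$.

* The level $\epsilon$ is *monotone* if $q(a,\cdot)$ is nondecreasing on $[0,\infty)$ for every $a$.
* It is *convex* if $q$ is convex on $\mathbb R^2$.
* The *critical level* $\epsilon^*$ is the infimum of the non-monotone levels in $(0,1/2)$, or $1/2$ if there are none.

A convex level is monotone, since $q$ is even in $s$. At a convex level every one-row feasible set $\{x\in Q:q(a(x),s(x))\le t(x)\}$ is therefore convex. The converse follows by taking $x=(t,a,s)$ in a cube centred at the origin.

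**Lemma 2.2.** *The non-monotone levels form an open set. For each such level $\epsilon$ there are rationals $t$, $a$ and $0<s_0<s$ with*

$$
r(t,a,s)<\epsilon<r(t,a,s_0).
$$

*Moreover, if $r(t,a,s)\le\epsilon\le\epsilon^*$, then*

$$
r(t,a,s')\le r(t,a,s)\qquad(0\le s'\le s). \tag{3}
$$

*Proof.* Non-monotonicity gives $r(t,a,s)\le\epsilon<r(t,a,s_0)$ with $0\le s_0<s$. A slight increase of $t$ makes both inequalities strict. By continuity at $s$ and lower semicontinuity at $s_0$, they survive small changes of all five numbers. This proves the first two claims.

By openness, every level in $(0,1/2)$ that is at most $\epsilon^*$ is monotone. For $s>0$, apply this to the level $r(t,a,s)$ to get (3). The case $s=0$ is trivial. ∎

**Lemma 2.3.** *Let $T_i=1$ and $\zeta,\xi\in(0,1)$.*

*(a) There is an integer $C$, depending only on the mixing law and $\epsilon$, such that $p_i(x)\in\mathcal B=[-C,C]^2\times[0,C]$ for every feasible $x$.*

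*(b) There is $\tau$, with $1/\tau$ an integer polynomially bounded in $1/(\zeta\xi)$, such that*

$$
h(\tilde p^{+\zeta})\le h(p)+\xi\qquad\text{whenever }\|\tilde p-p\|_\infty\le2\tau. \tag{4}
$$

*(c) For $z\in\mathbb R^d$ and $0\le\sigma\le C$ there is a linear system, written $\|z\|\preceq\sigma$, of size polynomial in $d/\tau$, such that*

$$
\|z\|\le\sigma\ \Longrightarrow\ \|z\|\preceq\sigma\ \Longrightarrow\ \|z\|\le\sigma+\tau.
$$

*Proof.* (a) We have $t\le1$, $a\ge-1$ and $r\le\epsilon<1/2$. Since $r\ge\mathbb P\{s\sqrt WN>1+W\}\to1/2$ as $s\to\infty$, the parameter $s$ is bounded. Given this bound, $r\to1$ if $a\to\infty$ or $t\to-\infty$.

(b) We have $r(\tilde p^{+\zeta})\le r(p)+\mathbb P\{2\tau(1+W+\sqrt W|N|)>\zeta\}$. Apply Markov's inequality with the moment of order $\beta$, and use the Lipschitz bound on $H$.

(c) Take an integer $M\ge Cd/\tau$ and impose

$$
|z_j|\le\sigma,\qquad \sum_jy_j\le\sigma,\qquad y_j\ge2\theta z_j-\theta^2\sigma\quad(\theta\in M^{-1}\mathbb Z\cap[-1,1]).
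$$

The case $\sigma=0$ is clear. Otherwise, if $\|z\|\le\sigma$, take $y_j=z_j^2/\sigma$. Conversely, the $\theta$ nearest to $z_j/\sigma$ gives $y_j\ge z_j^2/\sigma-\sigma/M^2$. Hence $\|z\|^2\le\sigma^2(1+d/M^2)$. ∎

Divide $\mathcal B$ into grid cubes of side $\tau$. For a cube $\Box$, let $S_i(\Box)$ be the linear system

$$
(t_i(x),a_i(x),\sigma_i)\in\Box,\qquad\|A_i^Tx\|\preceq\sigma_i.
$$

Suppose $p_i(x^*)=(t,a,s)\in\Box$. Then $x^*$ solves $S_i(\Box)$. For any solution $x$, the point $p_i(x)$ is within $2\tau$ of $(t,a,s')$, where $s'=\min\{s,s_i(x)\}$. So (4) gives

$$
h(p_i(x)^{+\zeta})\le h(t,a,s')+\xi\qquad\text{for some }s'\in[0,s]. \tag{5}
$$

Convexity gives $H(\epsilon+\delta)\ge1+2\delta$. Evaluating $F_\delta$ within $\delta/2$ therefore yields a test that accepts every point with $F_\delta\le1+\delta$, and accepts only $\delta$-feasible points.

Our grid algorithms minimize $c^Tx$ over a list of linear systems in $x\in Q$. They test one minimizer of each system and return the cheapest accepted point. If none is accepted, they report infeasibility. Such an algorithm is correct provided that:

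> $(*)$ If the instance is feasible, some system in the list contains an optimal point $x^*$, and all its solutions satisfy $F_\delta\le1+\delta$.

An optimal point exists because $r$ is lower semicontinuous.

### 2.2. The critical risk level

Let $L=\log W$ and $\bar F(y)=\mathbb P\{L>y\}$. Define

$$
y_+=\inf\{y:\bar F\text{ is convex on }(y,\infty)\},\qquad \pi_+=\mathbb P\{L\ge y_+\},
$$

with $\pi_+=0$ if the set is empty. If $W$ has a density $g$, then $\pi_+$ is the mass of the largest upper tail on which $wg(w)$ is nonincreasing. Let $\pi_-$ be the same quantity for $1/W$, and put $\pi=\min\{\pi_+,\pi_-\}$.

**Theorem 2.4.** *(a) Every mixing law satisfies $\pi/2\le\epsilon^*\le\pi$.*

*(b) For GH rows, let $m$ be the positive root of $\psi m^2-2\lambda m-\chi=0$. Then*

$$
\epsilon^*=\pi=\min\big\{\mathbb P\{W<m\},\ \mathbb P\{W>m\}\big\},
$$

*and no level in $(\epsilon^*,1/2)$ is monotone.*

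*Proof.* There are four steps:

(i) reduction to the sign of $\partial_sr$;

(ii) the lower bound;

(iii) the upper bound;

(iv) the GH case.

*Proof of (i).* For $s>0$ put $U=(a\sqrt W-t/\sqrt W)/s$. Then

$$
r=\mathbb E\,\Phi(U),\qquad s\,\partial_sr=-\mathbb E[U\phi(U)].
$$

At a non-monotone level $\epsilon$, Lemma 2.2 and the mean value theorem give a point with $r<\epsilon$ and $\partial_sr<0$. To prove $\epsilon^*\ge\theta$, where $\theta\le1/2$, it thus suffices to show that $r<\theta$ implies $\partial_sr\ge0$.

If $at\le0$ and $r<1/2$, then $a\le0\le t$. Hence $U\le0$ and $\partial_sr\ge0$. If $at>0$, then

$$
U=\operatorname{sgn}(a)\,\kappa\sinh\frac{L-y}2,\qquad y=\log\frac ta,\quad \kappa=\frac{2\sqrt{at}}s .
$$

Replacing $W$ by $1/W$ and $(t,a)$ by $(-a,-t)$ leaves $r$ unchanged, also for $s=0$. This symmetry preserves the monotone levels. It exchanges $\pi_+$ with $\pi_-$, and the case $a,t>0$ with the case $a,t<0$.

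We also need a crossing inequality. Let $\nu$ be a finite signed measure on $(0,\infty)$ that is nonnegative on $(0,z_1]$ and nonpositive on $(z_1,\infty)$. Then

$$
\int(\Phi(z)-\tfrac12)\,d\nu>0\quad\Longrightarrow\quad\int z\phi(z)\,d\nu\ge0. \tag{6}
$$

Indeed, the ratio

$$
\omega(z)=\frac{z\phi(z)}{\Phi(z)-1/2}=\Big(\int_0^1e^{z^2(1-u^2)/2}\,du\Big)^{-1}
$$

is decreasing. So the second integral in (6) is at least $\omega(z_1)$ times the first. The implication is trivial if $\nu\ge0$ everywhere.

*Proof of (ii).* By the symmetry, it suffices to treat $a,t>0$ with $r<\pi_+/2$. Since $r\ge\frac12\mathbb P\{L\ge y\}$, we have $y>y_+$. Let $E=\{L\ge y_+\}$ and $z_1=\kappa\sinh((y-y_+)/2)$. On $(0,\infty)$ define

$$
\nu(B)=\mathbb P\{-U\in B,\ E\}-\mathbb P\{U\in B,\ E\}.
$$

The variable $L$ has a nonincreasing density on $(y_+,\infty)$, so $\nu\ge0$ on $(0,z_1]$. On $E$ we have $-U\le z_1$, so $\nu\le0$ beyond $z_1$. Also

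$$
\int(\Phi-\tfrac12)\,d\nu=\mathbb E[\tfrac12-\Phi(U);E]\ge\pi_+/2-r>0.
$$

By (6), $\mathbb E[U\phi(U);E]\le0$. Outside $E$ we have $U<0$. Hence $\partial_sr\ge0$.

*Proof of (iii).* For $a,t>0$ we can write

$$
r=\mathbb E\,\bar F(y+X_\kappa),\qquad X_\kappa=2\operatorname{arsinh}(N/\kappa). \tag{7}
$$

The variable $X_\kappa$ is symmetric, $|\kappa X_\kappa|\le2|N|$, and $\kappa X_\kappa\to2N$. Let $G$ be bounded, measurable and twice differentiable at $0$. Dominated convergence gives

$$
\kappa^2\big(\mathbb E\,G(X_\kappa)-G(0)\big)\to2G''(0)\qquad(\kappa\to\infty). \tag{8}
$$

Assume $\epsilon^*>0$, and let $y^*=\inf\{y:\bar F(y)<\epsilon^*\}$. For $y>y^*$ we have $\mathbb E\bar F(y+X_\kappa)\ge\bar F(y)$, since otherwise (3) fails with $s'=0$.

Take a smooth function $\rho\ge0$ with compact support in $(y^*,\infty)$. Applying (8) to $G(z)=\int\bar F(y+z)\rho(y)\,dy$ gives $\int\bar F\rho''\ge0$. As $\bar F$ is right-continuous, it is convex on $(y^*,\infty)$. Therefore $\pi_+\ge\mathbb P\{L\ge y^*\}\ge\epsilon^*$. The symmetry gives $\pi_-\ge\epsilon^*$.

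The same formulas give a local criterion:

$$
\bar F(y)=\epsilon,\quad \bar F'(y)<0,\quad \bar F''(y)<0\quad\Longrightarrow\quad\epsilon\text{ is not monotone}. \tag{9}
$$

Indeed, (7) and (8) give $r(e^y,1,s)<\epsilon$ for some small $s>0$. For $t$ slightly below $e^y$ we then have $r(t,1,s)<\epsilon<r(t,1,0)$.

*Proof of (iv).* Inverting $W$ sends $(\lambda,\chi,\psi,m)$ to $(-\lambda,\psi,\chi,1/m)$, so we may assume $\lambda\ge0$. The density $k$ of $L$ is strictly log-concave with mode $\log m$. Hence $\pi_+=\mathbb P\{W>m\}$ and $\pi_-=\mathbb P\{W<m\}$.

For $u>0$ put $d_y(u)=k(y-u)-k(y+u)$. It has the sign of

$$
\log\frac{k(y-u)}{k(y+u)}=(\psi e^y-\chi e^{-y})\sinh u-2\lambda u .
$$

The coefficient of $\sinh u$ increases with $y$ and equals $2\lambda$ at $y=\log m$. Since $\sinh u/u$ increases from 1, we obtain:

* if $y\ge\log m$, then $d_y\ge0$;
* if $y<\log m$, then $d_y$ is negative near $0$ and changes sign at most once.

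In particular $\pi=\pi_+\le1/2$. Write $z=\kappa\sinh(u/2)$.

Let $a,t>0$. Then

$$
r=\bar F(y)+\int_0^\infty(1-\Phi(z))\,d_y(u)\,du,\qquad s\,\partial_sr=\int_0^\infty z\phi(z)\,d_y(u)\,du .
$$

At $y=\log m$ the first formula gives $r\ge\pi$. By (7), $r$ is decreasing in $y$ for fixed $\kappa$. So $r<\pi$ forces $y>\log m$, and then $\partial_sr\ge0$.

Let $a,t<0$. Then

$$
\tfrac12-r=-\int_0^\infty(\Phi(z)-\tfrac12)\,d_y(u)\,du,\qquad s\,\partial_sr=-\int_0^\infty z\phi(z)\,d_y(u)\,du .
$$

So $r<1/2$ forces $y<\log m$. Applying (6) to the image of $-d_y(u)\,du$ under $u\mapsto z$ gives $\partial_sr\ge0$. Thus $\epsilon^*\ge\pi$.

Finally, let $\pi<\epsilon<1/2$ and $\bar F(y)=\epsilon$. Then $y<\log m$, so $\bar F''(y)=-k'(y)<0$ and (9) applies. ∎

**Remark 2.5.** The Laplace, variance gamma and skew $t$ entries of the table follow from (b). The others are obtained as follows.

*Finite support.* Here $\pi_+$ is the mass of the largest atom $w$, and $r(w,1,s)\to\pi_+/2$ as $s\downarrow0$. On the other hand, $r(t,1,0)\ge\pi_+$ for every $t<w$. So no level strictly between $\pi_+/2$ and $\pi_+$ is monotone. By symmetry and (a), $\epsilon^*=\pi/2$. Both bounds in (a) are therefore attained.

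*Uniform laws.* Criterion (9) applies at every level, so no level is monotone. The failure occurs with $\gamma^Tx>0$, a case excluded by the hypotheses of [16].

*GH laws with $\lambda\ne0$.* We have $\epsilon^*\ge\mathbb P\{G_{|\lambda|}>|\lambda|\}$. To see this, let $\lambda>0$. The density of $u=L-\log m$ is proportional to $\exp(\lambda u-\lambda e^u-(\chi/m)\cosh u)$. The ratio $\pi_-/\pi_+$ is the conditional mean, given $u>0$, of the increasing function $e^{2\lambda(\sinh u-u)}$. The decreasing weight $e^{-(\chi/m)\cosh u}$ can only lower this mean, so the ratio is largest at $\chi=0$. For $|\lambda|=1/2$ the bound is $2\Phi(-1)>0.317$.

### 2.3. Individual chance constraints

The statements about high accuracy need one more hypothesis.

**(E)** The function $q$ is continuous. At rational points it can be computed within $2^{-j}$ in time polynomial in $j$ and the size of the point.

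**Theorem 2.6.** *Let $K=1$, and let the standing assumptions hold.*

*(a) If $\epsilon$ is convex and (E) holds, then (1) can be solved to accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$.*

*(b) If $\epsilon$ is monotone, then (1) has a fully polynomial scheme. If moreover $\epsilon$ is not convex and (E) holds, the problem is NP-hard when $\delta$ is given in binary.*

*(c) If $\epsilon$ is not monotone, the problem is NP-hard for some fixed $\delta>0$, even when $Q$ is a box.*

*Proof.* We prove in turn:

(i) statement (a);

(ii) the scheme in (b);

(iii) the hardness in (b);

(iv) statement (c).

In the reductions, one coordinate of $x$ is fixed to 1. Then $t(x)$, $a(x)$ and $A^Tx$ may be arbitrary rational affine maps. Each reduction produces either a feasible instance or an instance with no $\delta$-feasible point. Any algorithm of accuracy $\delta$ distinguishes these cases.

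*Proof of (i).* The function $g(x)=q(a(x),s(x))-t(x)$ is convex. The function $q$ is finite, convex and positively homogeneous, hence Lipschitz. So by (E), $g$ can be computed to $j$ bits in polynomial time. Feasibility means $g\le0$, and $g\le\delta$ implies $\delta$-feasibility.

A convex function with such an evaluation oracle can be minimized over a rational polytope, within $\delta$, in time polynomial in the input size and $\log(1/\delta)$. This is [7, Theorem 4.3.13], applied in the affine hull of the polytope and followed by a small step towards its centre.

Thus for any rational $z$ we can find $x\in Q$ with $c^Tx\le z$ and $g(x)\le\delta$, or certify that no feasible point has cost at most $z$. Bisection on $z$ proves (a).

*Proof of (ii).* Take $\zeta=\xi=\delta$ and list the systems $S_1(\Box)$ for all grid cubes. There are $O(\tau^{-3})$ of them. For the cube containing $p_1(x^*)$, monotonicity gives $h(t,a,s')\le1$ in (5). Hence $(*)$ holds.

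*Proof of (iii).* We first find a point of strictly negative curvature. The function $f=q(\cdot,1)$ is continuous and strictly increasing, with $f(0)>0$. So $af(a)=0$ at no more than two points.

On $\{at\ne0\}$ the function $r(t,a,1)$ is smooth. Indeed, each derivative of its integrand is a polynomial in $W^{\pm1/2}$ times $\exp(at-a^2W/2-t^2/(2W))$, and is locally uniformly bounded. Away from the exceptional points, $f$ is therefore smooth and

$$
f'(a)=\frac{J_+(a)}{J_-(a)},\qquad J_\pm(a)=\mathbb E\Big[W^{\pm1/2}\exp\Big(-\frac{a^2W}2-\frac{f(a)^2}{2W}\Big)\Big].
$$

The maps $J_\pm:\mathbb R\to(0,\infty]$ are continuous. This follows from dominated convergence at finite values and from Fatou's lemma at infinite ones. They are never both infinite, because $f(0)\ne0$. So $f'$ extends continuously to a map $\mathbb R\to[0,\infty]$.

Suppose $f''\ge0$ at all other points. Then $f$ is convex, and so is $q(a,s)=sf(a/s)$ on $s>0$. Continuity, evenness and monotonicity make $q$ convex on $\mathbb R^2$, a contradiction. Hence $f$ is smooth near some rational $a_0$ with $f''(a_0)<0$.

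Now take a 3-SAT formula in $n$ variables, with $n$ large. Let $Q$ consist of the points $x\in[0,1]^n$, $z\in[0,2]^n$ satisfying two sets of constraints. First, in each clause the literal values ($x_j$ or $1-x_j$) sum to at least 1. Second, $z_j\ge u_j-2(1-x_j)$, where the linear forms $u_j,y_j$ are defined by

$$
u_n=y_n=0,\qquad u_{j-1}=x_j+\frac{u_j}8,\qquad y_{j-1}=x_j+\frac{z_j}4+\frac{y_j}{64}.
$$

All $u_j$ and $y_j$ lie in $[0,2]$, and

$$
y_{j-1}-u_{j-1}^2=x_j(1-x_j)+\frac{z_j-x_ju_j}4+\frac{y_j-u_j^2}{64}.
$$

A satisfying assignment, with $z_j=x_ju_j$, gives a point of $Q$ with $y_0=u_0^2$. At every point of $Q$ we have $z_j\ge x_jz_j\ge x_ju_j-2x_j(1-x_j)$. Hence

$$
y_0-u_0^2\ge\tfrac12\sum_j64^{1-j}x_j(1-x_j).
$$

If the formula is unsatisfiable, some $x_j$ lies in $[1/3,2/3]$, since otherwise rounding would satisfy it. In that case $y_0-u_0^2\ge\Delta:=64^{-n}$ throughout $Q$.

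Put $\theta=\Delta^2$. Use (E) to compute $f(a_0+\theta u)$ within $\theta^3$ for $u=0,1,2$. Let $b_0+b_1u-b_2u^2$ interpolate the computed values. By Taylor's formula there are rational constants $C_1,c_1>0$, independent of $n$, with

$$
|f(a_0+\theta u)-b_0-b_1u+b_2u^2|\le C_1\theta^3\quad(0\le u\le2),\qquad b_2\ge c_1\theta^2 .
$$

Define the row by

$$
s=1,\qquad a=a_0+\theta u_0,\qquad t=b_0+b_1u_0-b_2y_0+C_1\theta^3.
$$

The scale $T$ can be taken independent of $n$. Let $\delta=\theta^3$, a number with $O(n)$ bits.

A satisfying assignment gives $t\ge f(a)$, so the instance is feasible. If there is none, then for large $n$ every point of $Q$ has

$$
t+\delta T\le f(a)-\tfrac12c_1\theta^2\Delta .
$$

Near $(f(a_0),a_0,1)$ the derivative $-\partial_tr$ is bounded below by a positive constant. Hence $r(t+\delta T,a,1)\ge\epsilon+c_2\theta^2\Delta$ for a constant $c_2>0$. This exceeds $\epsilon+\delta$ for large $n$.

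*Proof of (iv).* We use the following fact [8]. There are constants $0<\theta_0<\theta_1<1$ such that it is NP-hard to distinguish multigraphs whose maximum cut contains a fraction at least $\theta_1$ of the edges from those where this fraction is at most $\theta_0$.

Take $t,a,s_0$ from Lemma 2.2. Let $s_1$ be the least $s>s_0$ with $r(t,a,s)\le\epsilon$. Choose a rational $b$ with

$$
s_0^2+b^2\theta_0<s_1^2\le s_0^2+b^2\theta_1 .
$$

Given a multigraph, duplicate all edges equally so that their number $M$ is a perfect square. On $[0,1]^n$ let $t$ and $a$ be constant, and let

$$
s(x)^2=s_0^2+\frac{b^2}M\sum_{\text{edges }ij}(x_i-x_j)^2 .
$$

This is the squared norm of a rational affine map. The sum is convex, so its range on the cube is the interval from 0 to the size of a maximum cut.

In the first case some $x$ has $s(x)=s_1$, and it is feasible. In the second case $s(x)$ stays in a fixed compact subinterval of $[s_0,s_1)$, on which $r(t,a,\cdot)>\epsilon$. By continuity, $r(t+\delta T,a,s(x))>\epsilon+\delta$ for some $\delta>0$ independent of the graph. ∎

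**Example 2.7.** Let $W$ be standard exponential. Moment generating functions show that $Y(a,s)$ has the law of $\alpha_1E_1-\alpha_2E_2$, with $E_1,E_2$ independent standard exponentials. Here $\alpha_1,\alpha_2\ge0$, $\alpha_1-\alpha_2=a$ and $\alpha_1\alpha_2=s^2/2$. With $u=\alpha_1/(\alpha_1+\alpha_2)$,

$$
q=\alpha_1\log\frac u\epsilon\quad(u\ge\epsilon),\qquad q=-\alpha_2\log\frac{1-u}{1-\epsilon}\quad(u\le\epsilon).
$$

So (E) holds. For fixed $s>0$, the ratio $u$ increases with $a$. On the two branches, $\partial_aq$ equals $g_\epsilon(u)$ and $g_{1-\epsilon}(1-u)$, where

$$
g_\theta(u)=u\log(u/\theta)+2u(1-u),\qquad g_\theta'(u)=\log(u/\theta)+3-4u .
$$

The two expressions agree at $u=\epsilon$. The concave function $g_\epsilon'$ is nonnegative on $[\epsilon,1]$ exactly when $\epsilon\le1/e$. The function $g'_{1-\epsilon}$ is decreasing on $[1-\epsilon,1]$, and is nonpositive there exactly when $\epsilon\le1/4$.

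By Theorem 2.4, the monotone levels are $\epsilon\le1/e$. The convex levels are therefore $\epsilon\le1/4$. This gives the three regimes stated in the introduction.

## 3. Approximation methods for joint chance constraints

Guessing a cube for every row takes time exponential in $K$. However, only a bounded number of rows can carry substantial risk. For light tails, all the remaining rows can be handled in one linear program.

### 3.1. Rows with small risk

**Lemma 3.1.** *Let $W$ be light-tailed, let $0<\zeta<1$, and fix a bounded set of triples with $s\ge0$. There is $\eta>0$ with the following property. If $(t,a,s)=\sum_j\omega_jp_j$ is a convex combination of triples in this set, all with $r(p_j)\le\eta$, then*

$$
r(t+3\zeta,a,s')\le\sum_j\omega_j\,r(p_j)\qquad(0\le s'\le s). \tag{10}
$$

*Proof.* If $W$ is unbounded, then $\mathbb P\{W>2^jw\}\le8^{-j}\mathbb P\{W>w\}$ for large $w$ and all $j\ge0$. So $\mathbb EW<\infty$, and dominated convergence gives

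$$
\frac{\mathbb E(W/w-1)_+}{\mathbb P\{W>w\}}=\int_1^\infty\frac{\mathbb P\{W>uw\}}{\mathbb P\{W>w\}}\,du\to0\qquad(w\to\infty). \tag{11}
$$

The function $\mathcal E(t,a,s)=\mathbb E(Y(a,s)-t)_+$ is finite, convex and even in $s$. It is therefore nondecreasing in $s\ge0$. By Markov's inequality and convexity,

$$
r(t+3\zeta,a,s')\le\zeta^{-1}\mathcal E(t+2\zeta,a,s)\le\zeta^{-1}\sum_j\omega_j\,\mathcal E(p_j^{+2\zeta}).
$$

It remains to prove $\mathcal E(p^{+2\zeta})\le\zeta r(p)$ for each triple $p=(t,a,s)$ of the bounded set with $r(p)\le\eta$. Put $y=t+2\zeta$ and $Y=Y(a,s)$. We show that the mean excess $\mathbb E(Y-y)_+/\mathbb P\{Y>y\}$ tends to 0, with the convention $0/0=0$. All limits below are as $\eta\to0$, uniformly in $p$.

Let $C'$ bound $|t|$ and $|a|$. Since $r(p)\ge\mathbb P\{s\sqrt WN>C'(1+W)\}$, we have $s\to0$. Also $r(p)\ge\frac12\mathbb P\{aW>t\}$. So for each fixed $w$ in the closed support of $W$, and $\eta$ small,

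$$
aw\le t+\zeta=y-\zeta. \tag{12}
$$

Let $w_0\ge0$ be the least point of the support.

*Case 1: $W$ is bounded, or $a\le-s$.* By (12) at the relevant endpoints, $aW\le y-\zeta$. Given $W$, the variable $Y$ is normal, and its mean excess over $y$ is at most $s^2W/(y-aW)$. For bounded $W$ this is $O(s^2)$. If $a\le-s$, then $y-aW\ge\zeta+s(W-w_0)$, so it is at most $s^2w_0/\zeta+s$. Both bounds tend to 0.

*Case 2: $W$ is unbounded and $a>-s$.* Applying (12) to arbitrarily large $w$ gives $a\to0$. Applying it to $w_0$ then gives $y\ge\zeta/2$.

If $a<0$, the density of $Y(a,s)$ at $z$ is that of $Y(-a,s)$ times the decreasing function $e^{2az/s^2}$. Replacing $a$ by $-a$ can thus only increase the mean excess. So assume $a\ge0$.

Fix $\theta>0$. Choose $w_1$ such that the ratio in (11) is at most $\theta$ for $w\ge w_1$. Put $n_0=(y-aw_1)/(s\sqrt{w_1})$, with $n_0=\infty$ if $s=0$. Then $n_0\to\infty$.

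For $0\le N\le n_0$, the root $w$ of $aw+sN\sqrt w=y$ is at least $w_1$. (If there is no root, then $Y=0<y$.) We have $Y>y$ exactly when $W>w$, and in that case $Y\le yW/w$. Therefore

$$
\mathbb E[(Y-y)_+;\,0\le N\le n_0]\le\theta y\,\mathbb P\{Y>y\}.
$$

The event $N>n_0$ contributes $O(\phi(n_0))$. This is $o(\mathbb P\{Y>y\})$, because

$$
\mathbb P\{Y>y\}\ge\mathbb P\{W>4w_1\}\,\Phi(-n_0/2).
$$

Negative values of $N$ contribute no more than positive ones. The mean excess is thus at most $2\theta y+o(1)$. Since $y$ is bounded and $\theta$ is arbitrary, it tends to 0. ∎

### 3.2. Independent rows and Archimedean copulas

**Theorem 3.2.** *Consider problem (1) with constraint (2), under the standing assumptions.*

*(a) If $\epsilon>\epsilon^*$, it is NP-hard for $K=2$ and some fixed $\delta>0$.*

*(b) If $\epsilon\le\epsilon^*$, it has a fully polynomial scheme for every fixed $K$.*

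*(c) If $\epsilon\le\epsilon^*$ and $W$ is light-tailed, it has a deterministic polynomial scheme when $K$ is part of the input.*

*(d) When $K$ is part of the input, it has no fully polynomial scheme unless P = NP.*

*Proof of (a).* By Lemma 2.2 there is an open interval of non-monotone levels below $\epsilon$. We can therefore choose such a level $\epsilon'$ and a rational $t_2$ with $H(\epsilon')+h(t_2,0,1)=1$.

As the first row, take the one built for Theorem 2.6(c) at level $\epsilon'$. As the second, take the constant triple $(t_2,0,1)$. If the graph has a large cut, the instance is feasible. Otherwise the triples stay in a fixed compact set on which $s>0$ and $F_0>1$. By continuity, no point is $\delta$-feasible for a small fixed $\delta$.

*Proof of (b).* Take $\zeta=\delta$ and $\xi=\delta/K$. List all intersections $S_1(\Box_1)\cap\dots\cap S_K(\Box_K)$. There are $O(\tau^{-3K})$ of them. Each row has risk at most $\epsilon\le\epsilon^*$ at $x^*$. So for the cubes containing the points $p_i(x^*)$, inequalities (3) and (5) give

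$$
h(p_i(x)^{+\zeta})\le h(p_i(x^*))+\xi. \tag{13}
$$

Summing over $i$ proves $(*)$.

*Proof of (c).* Put $\zeta=\delta/5$. Let $\eta$ be given by Lemma 3.1 for the set $\{p^{+\zeta}:p\in\mathcal B\}$. Fix a rational $\eta_1\in(0,H(\eta)]$, and put $\xi=\min\{\eta_1,\delta/K\}/4$. Choose $\tau$ by Lemma 2.3.

For each grid vertex $g$ compute a rational $\ell_g$ with

$$
h(g^{+\zeta})\le\ell_g\le h(g^{+\zeta})+\xi.
$$

Let $\mathcal G$ be the set of vertices with $\ell_g\le\eta_1$.

Enumerate all sets $I$ of at most $2/\eta_1$ rows, all choices of cubes $\Box_i$ for $i\in I$, and all $b\in\xi\mathbb Z\cap[0,2]$. For $i\in I$ impose $S_i(\Box_i)$. For each $i\notin I$ introduce a probability vector $(\omega_{ig})_{g\in\mathcal G}$, and impose

$$
(t_i(x),a_i(x),\sigma_i)=\sum_g\omega_{ig}\,g,\qquad\|A_i^Tx\|\preceq\sigma_i .
$$

Finally impose

$$
\sum_{i\notin I}\sum_g\omega_{ig}\ell_g\le b+2K\xi .
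$$

For fixed $\delta$, this is a polynomial list of linear systems of polynomial size.

To verify $(*)$, put $h_i^*=h(p_i(x^*))$ and $I=\{i:h_i^*>\eta_1/2\}$. Since $\sum_ih_i^*\le1$, we have $|I|\le2/\eta_1$. For $i\in I$ choose a cube containing $p_i(x^*)$. Let $b$ be $\sum_{i\notin I}h_i^*$ rounded up to a multiple of $\xi$.

For $i\notin I$, write $p_i(x^*)$ as a convex combination of the vertices of its cube. By (4), each of these vertices satisfies $\ell_g\le h_i^*+2\xi\le\eta_1$. Hence $x^*$ solves this system.

Let $x$ be any solution. The rows in $I$ satisfy (13). For $i\notin I$, put $s'=\min\{s_i(x),\sigma_i\}$ and apply (10) to the points $g^{+\zeta}$. Since $H$ is convex and increasing,

$$
h(t_i(x)+4\zeta,\,a_i(x),\,s')\le\sum_g\omega_{ig}\ell_g .
$$

As $|s_i(x)-s'|\le\tau$, inequality (4) gives $h(p_i(x)^{+5\zeta})\le\sum_g\omega_{ig}\ell_g+\xi$. Summing over all rows,

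$$
F_\delta(x)\le\sum_{i\in I}h_i^*+b+3K\xi\le1+4K\xi\le1+\delta .
$$

*Proof of (d).* We encode the question whether a graph on $K$ vertices has a vertex cover of size at most $k$, where $1\le k\le K$. Let

$$
Q=\{x\in[0,1]^K:\ x_i+x_j\ge1\text{ for all edges }ij\},\qquad p_i(x)=(\theta x_i,0,x_i),\qquad T_i=\theta.
$$

Here $\theta>0$ is a rational number with

$$
\frac1{k+1/2}\le h(\theta,0,1)\le\frac1k .
$$

Bisection finds it in polynomial time. Indeed, $\theta$ is bounded below by a positive constant, it is bounded above by a polynomial in $k$ by the moment assumption, and

$$
|\theta\,\partial_\theta r(\theta,0,1)|\le\max_zz\phi(z)<1/4.
$$

The indicator of a cover of size at most $k$ is feasible. If there is no such cover, every $x\in Q$ has at least $k+1$ coordinates $x_i\ge1/2$. Then

$$
F_\delta(x)\ge(k+1)\,h(\theta(1+2\delta),0,1)\ge1+\frac1{2k+1}-(k+1)\Lambda\delta .
$$

This exceeds $1+\Lambda\delta\ge H(\epsilon+\delta)$ once $1/\delta>\Lambda(k+2)(2k+1)$. A fully polynomial scheme would therefore decide vertex cover in polynomial time. ∎

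**Corollary 3.3.** *Suppose P $\ne$ NP. Let the rows be GH with fixed rational $(\lambda,\chi,\psi)$, let the standing assumptions hold, and let $m$ be as in Theorem 2.4. For each fixed $K\ge1$, problem (1) with constraint (2) has a fully polynomial scheme if and only if*

$$
\epsilon\le\min\big\{\mathbb P\{W<m\},\ \mathbb P\{W>m\}\big\}.
$$

*If $\psi>0$, the same condition is necessary and sufficient for a polynomial scheme with unrestricted $K$.*

*Proof.* Sufficiency follows from Theorems 2.4(b) and 3.2. Necessity follows from Theorems 2.4(b) and 2.6(c), after adding zero rows if needed. ∎

## 4. Conclusion

For normal mean-variance mixtures, convexity and approximability are different properties. With one row and hypothesis (E), convexity governs solvability at high accuracy. Approximability is governed by monotonicity in the Gaussian scale. The critical level is positive exactly when both tails of $\log W$ are monotone in the sense that $\pi>0$, and it is explicit for the whole GH family.

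The results have three limits. The scheme for unrestricted $K$ requires a light tail, and the exponent in its running time depends on $\delta$. Copulas that depend on the decision, or that join only the Gaussian parts, are not treated. Finally, the algorithms establish polynomial bounds and have not been tested numerically.
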